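# Conditions for Coherence of Dependent Tail Value-at-Risk under Elliptical Distributions and Their Application in Capital Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Dependent Tail Value-at-Risk (DTVaR) averages a target loss over the event that this loss and an associated loss both lie in prescribed quantile ranges. We ask whether it is coherent for elliptical portfolios, where even Value-at-Risk is coherent at levels of at least one half. Take zero contraction parameters, a probability level $\alpha\ge1/2$ and an excess level $\delta>1-\alpha$. We prove coherence whenever the mean is finite and the bivariate density has a smooth decreasing radial profile $f$ with $-f/f'$ convex and $-f(r)/(rf'(r))$ nonincreasing. This covers the normal distribution and all Student $t$ distributions with finite mean, in every dimension. We also prove a related necessary condition. For symmetric generalized hyperbolic losses with exponential tails, coherence holds at all these levels if and only if the index is at least $3/2$. At each such pair of levels, it fails for some normal inverse Gaussian distribution. A positive contraction parameter for the target loss destroys coherence on an interval of excess levels, even for normal losses. We apply the positive result to capital allocation.

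**Keywords:** Dependent TVaR (DTVaR); joint expected shortfall; subadditivity; elliptical distribution; generalized hyperbolic distribution

## 1. Introduction

Value-at-Risk (VaR) and Tail Value-at-Risk (TVaR) treat diversification differently. TVaR is coherent in the sense of Artzner et al. (1999), whereas VaR can fail to be subadditive. For elliptical losses the difference disappears. Embrechts et al. (2002) showed that VaR at a level $\alpha\ge1/2$ is then subadditive over linear portfolios.

Several authors have extended TVaR by conditioning on a second loss. Brahimi (2012) and Brahim et al. (2018) studied the mean of a target loss given that both it and an associated loss exceed their VaRs. Ji et al. (2021) analyzed this quantity at extreme levels under the name joint expected shortfall. Pu et al. (2024), who call it joint marginal expected shortfall, proved comonotonic additivity and stochastic comparison results. Josaphat and Syuhada (2021) added upper quantile bounds of the kind used by Jadhav et al. (2013). The result is the Dependent TVaR (DTVaR), whose estimation was studied by Syuhada et al. (2022).

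Coherence is asserted in Brahimi (2012) and Josaphat and Syuhada (2021), and convexity in Syuhada et al. (2022). The argument in the last two papers assigns the same copula to $(X_1,Y)$, $(X_2,Y)$ and $(X_1+X_2,Y)$. However, merging two losses generally changes their dependence on $Y$, and the counterexamples below show that the assertion is false in general.

This raises the question of whether DTVaR is coherent at least for elliptical losses. The argument for VaR does not apply. The VaR of an elliptical portfolio is its mean plus a constant multiple of its scale. For DTVaR, that constant becomes a function of the correlation with $Y$, namely a ratio of two bivariate integrals. Such integrals were computed by Rosenbaum (1961) for normal vectors and studied by Landsman et al. (2016) for elliptical vectors. The nearest convexity result that we know is univariate: Sampford (1953) proved that $\mathbb E[Z\mid Z\ge u]$ is convex in $u$ for a normal $Z$. We know of no proof that DTVaR or joint expected shortfall is subadditive over normal portfolios.

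In this paper, we show that the answer depends on the elliptical family. For zero contraction parameters and levels with $\alpha\ge1/2$ and $\alpha+\delta>1$, we give a sufficient condition and a necessary condition on the density. We also determine exactly which bivariate exponential power and symmetric generalized hyperbolic distributions give coherence at all these levels. Tail weight does not decide the matter. The normal distribution and all Student $t$ distributions with finite mean give coherence at all these levels. The normal inverse Gaussian distributions, whose tails lie in between, do not.

Section 2 sets out the model and a formula for DTVaR. Section 3 contains the coherence theorem and the necessary condition. Section 4 treats the generalized hyperbolic family and the choice of parameters. Section 5 gives the application, and Section 6 concludes. The proofs are collected in Appendix A.

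## 2. The Dependent Tail Value-at-Risk under Elliptical Distributions

Let $Q_\alpha(X)$ be the $\alpha$-quantile of a loss $X$. Given a probability level $\alpha\in(0,1)$, an excess level $\delta\in(0,1)$ and contraction parameters $a,d\ge0$, put $\alpha_1=\alpha+(1-\alpha)^{1+a}$ and $\delta_1=\delta+(1-\delta)^{1+d}$. Then

$$\mathrm{DTVaR}^{(\delta,d)}_{(\alpha,a)}(X|Y)=\mathbb E\big[X\mid Q_\alpha(X)\le X\le Q_{\alpha_1}(X),\ Q_\delta(Y)\le Y\le Q_{\delta_1}(Y)\big].\tag{1}$$

For $a=d=0$ the upper bounds disappear, and we write

$$\rho(X)=\mathbb E[X\mid X\ge Q_\alpha(X),\ Y\ge Q_\delta(Y)].\tag{2}$$

Throughout, $\mathbf Z=(Z_1,\dots,Z_n)$, $n\ge2$, is a spherically distributed vector with finite mean. We assume that $(Z_1,Z_2)$ has density $f\big(\sqrt{z_1^2+z_2^2}\big)/(2\pi)$, where the *radial profile* $f$ is positive, continuous and nonincreasing on $(0,\infty)$. The portfolio losses form the space

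$$\mathcal E=\{c+\mathbf u^\top\mathbf Z:\ c\in\mathbb R,\ \mathbf u\in\mathbb R^n\}.$$

It contains all linear portfolios of any elliptical vector $\mathbf c+\mathbf A\mathbf Z$. The associated loss $Y$ is a fixed nonconstant element of $\mathcal E$. After a rotation and an increasing affine transformation, we may take $Y=Z_1$.

We call DTVaR *coherent on $\mathcal E$* if it agrees with a monotone, translation invariant, positively homogeneous and subadditive functional on $\mathcal E$ whenever the conditioning event in (1) has positive probability.

Put $x=Q_\alpha(Z_1)$ and $y=Q_\delta(Z_1)$. We call the levels *admissible* if

$$\alpha\ge\tfrac12\ \text{ and }\ \alpha+\delta>1,\qquad\text{equivalently,}\qquad x\ge0\ \text{ and }\ x+y>0.\tag{3}$$

In particular, all $\alpha,\delta>1/2$ are admissible.

By spherical symmetry, $\rho$ is determined by the function

$$h(\psi)=\rho(-Z_1\cos\psi+Z_2\sin\psi),\qquad0<\psi<\pi.$$

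Here the conditioning event is a planar wedge with opening angle $\psi$. Let $g(z)=f(\sqrt{2z})$, and let $G(z)=\int_z^\infty g$ be the cumulative generator, as in Landsman and Valdez (2003). Define the following functions of $\psi$:

$$s=\frac{y+x\cos\psi}{\sin\psi},\qquad t=\frac{x+y\cos\psi}{\sin\psi},\qquad z=\frac{x^2+s^2}2=\frac{y^2+t^2}2,\qquad w=G(z),$$

$$S=\frac1w\int_s^\infty G\Big(\frac{x^2+u^2}2\Big)du,\qquad T=\frac1w\int_t^\infty G\Big(\frac{y^2+u^2}2\Big)du.$$

**Lemma 1.** *Let $\alpha+\delta>1$. Then $h=N/P$, where*

$$P(\psi)=\int_0^\psi w(u)\,du,\qquad N=w\,(S-T\cos\psi),\qquad N(0+)=0.\tag{4}$$

*Moreover,*

$$N'=w\,(x+T\sin\psi),\qquad N+N''=xw'+w\,(s+S).\tag{5}$$

The formulas in (4) are elliptical versions of the identities of Plackett (1954) and Rosenbaum (1961), and we do not claim them as new.

## 3. The Coherence of DTVaR

Our sufficient condition involves only the radial profile.

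**Condition (C).** The profile $f$ is three times continuously differentiable on $(0,\infty)$ with $f'<0$. The function $\beta=-f/f'$ is convex, and $\beta(r)/r$ is nonincreasing.

**Theorem 1.** *Suppose that Condition (C) holds. Then $\mathrm{DTVaR}^{(\delta,0)}_{(\alpha,0)}(\cdot|Y)$ is coherent on $\mathcal E$ at all admissible levels.*

The main step is the inequality $h+h''\ge0$. We derive a differential system for $h+h''$ and show that its source term is nonnegative where this is needed. The sign of the source term reduces to the fact that $\beta$, and its analogues along lines that miss the origin, lie above their tangents.

**Example 1.** The normal distribution has $\beta(r)=1/r$. The Student $t$ distribution with $\nu>1$ degrees of freedom has $f(r)\propto(1+r^2/\nu)^{-(\nu+2)/2}$ and $\beta(r)=(r+\nu/r)/(\nu+2)$. Both satisfy Condition (C) in every dimension.

Some convexity of the profile cannot be avoided, as the next theorem shows.

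**Theorem 2.** *Suppose that $\rho$ is coherent on $\mathcal E$ for $\alpha=1/2$ and every $\delta>1/2$. Then*

$$M(r)=\frac{\int_r^\infty(u-r)^2f(u)\,du}{\int_r^\infty(u-r)f(u)\,du}$$

*is convex on $(0,\infty)$.*

The two conditions have the same form, since $M/2=-F/F'$ for the threefold tail integral $F$ of $f$. They meet in the exponential power family.

**Corollary 1.** *Let $n=2$ and $f(r)\propto\exp(-r^\tau)$ with $\tau>0$. Then $\rho$ is coherent on $\mathcal E$ at all admissible levels if and only if $\tau\ge1$.*

## 4. The Limits of Coherence

### 4.1. Generalized Hyperbolic Losses

Let $\mathbf Z=\sqrt W\,\mathbf Z_0$, where $\mathbf Z_0$ is standard normal in $\mathbb R^n$ and $W$ is independent of it, with density proportional to

$$u^{\lambda-1}\exp\{-(u+\omega^2/u)/2\},\qquad u>0.$$

Here either $\omega>0$ and $\lambda\in\mathbb R$, or $\omega=0$ and $\lambda>0$. Up to scale, these are the symmetric generalized hyperbolic distributions other than the Student limit; see McNeil et al. (2015). With $\mathsf K_\nu$ denoting the modified Bessel function of the second kind,

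$$f(r)\propto R^{\lambda-1}\mathsf K_{\lambda-1}(R),\qquad G(r^2/2)\propto R^\lambda\mathsf K_\lambda(R),\qquad R=\sqrt{\omega^2+r^2}.\tag{6}$$

**Theorem 3.** *In the model (6), $\rho$ is coherent on $\mathcal E$ at all admissible levels if and only if $\lambda\ge3/2$. At given admissible levels, subadditivity fails whenever*

$$x(x+y)<3-2\lambda.\tag{7}$$

Thus the $n$-dimensional hyperbolic distribution, which has $\lambda=(n+1)/2$, gives coherence at all admissible levels. The multivariate Laplace distribution, which has $\lambda=1$ and $\omega=0$, does not. The failure can occur at levels used in practice.

**Example 2.** The normal inverse Gaussian distribution has $\lambda=-1/2$, variance $\omega$ and kurtosis $3+3/\omega$. Gauss's inequality for symmetric unimodal distributions (see Pukelsheim 1994) gives $\mathbb P(Z_1>u)\le2\omega/(9u^2)$ for $u\ge\sqrt{4\omega/3}$. Hence, if

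$$\omega\le3/2\qquad\text{and}\qquad\omega<9\,(1-\max\{\alpha,\delta\}),$$

then $x,y<\sqrt2$ and (7) holds. Every admissible pair of levels therefore has an elliptical counterexample. For $\alpha=\delta=0.9$, subadditivity fails whenever $\omega<0.9$, that is, whenever the kurtosis exceeds $19/3$.

### 4.2. The Choice of Parameters

Neither $a=0$ nor $\alpha\ge1/2$ can be dropped from Theorem 1.

**Theorem 4.**

*(i) Let $\alpha\ge1/2$, $a>0$ and $d\ge0$. In every model of Section 2, $\mathrm{DTVaR}^{(\delta,d)}_{(\alpha,a)}(\cdot|Y)$ fails to be subadditive for all $\delta$ in some open interval containing $\alpha_1$.*

*(ii) Let $\mathbf Z$ be standard normal and $\alpha<1/2$. Then $\rho$ fails to be subadditive whenever $y>|x|+2/|x|$.*

## 5. Application in Capital Allocation

Under the assumptions of Theorem 1, let $\rho$ also denote the coherent extension to all of $\mathcal E$ constructed in its proof. Minimizing $\rho$ over a convex set of portfolios is then a convex problem. Coherence also makes the gradient allocation of Kalkbrener (2005) available, and Lemma 1 makes it explicit.

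Consider finitely many business lines $X_i=c_i+\mathbf u_i^\top\mathbf Z$. Suppose that $\mathbf u=\sum_i\mathbf u_i$ is not a multiple of the first coordinate vector $\mathbf e_1$. Write $\mathbf u/|\mathbf u|=-\mathbf e_1\cos\psi+\mathbf n\sin\psi$, where $0<\psi<\pi$ and $\mathbf n$ is a unit vector orthogonal to $\mathbf e_1$. Put

$$\mathbf z^*=(h'\sin\psi-h\cos\psi)\,\mathbf e_1+(h\sin\psi+h'\cos\psi)\,\mathbf n,\qquad h'=\frac wP\,(x+T\sin\psi-h).$$

**Corollary 2.** *Suppose that Condition (C) holds and that the levels are admissible. The charges $C_i=c_i+\mathbf u_i^\top\mathbf z^*$ add up to $\rho(\sum_iX_i)$. Moreover, every set $\mathcal B$ of business lines satisfies*

$$\sum_{i\in\mathcal B}C_i\le\rho\Big(\sum_{i\in\mathcal B}X_i\Big).$$

## 6. Conclusions

Unlike that of VaR, the coherence of DTVaR for elliptical portfolios depends on the shape of the density. With zero contraction parameters and admissible levels, it holds for normal losses, for Student $t$ losses with finite mean and for symmetric generalized hyperbolic losses with $\lambda\ge3/2$. The last threshold is exact. Bounding the target loss by a higher quantile destroys subadditivity at some excess levels in every model that we consider.

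Three questions are not settled here. We have not treated the case $a=0<d$, nor the levels with $\alpha+\delta\le1$. For general profiles, a gap also remains between Condition (C) and the necessary condition of Theorem 2.

## Appendix A

A dot denotes differentiation with respect to $z$. Since $G(r^2/2)=\mathbb P(Z_1^2+Z_2^2>r^2)$, the finite mean gives

$$\int_0^\infty G(r^2/2)\,dr=\int_0^\infty r^2f(r)\,dr<\infty,\qquad\lim_{r\to\infty}rG(r^2/2)=0.$$

**Proof for Lemma 1.** Let $P$ be $2\pi$ times the probability of the wedge, and let $N$ be $2\pi$ times the expectation of the target loss on the wedge. Since $x+y>0$, the wedge does not contain the origin, and $P(0+)=N(0+)=0$ by dominated convergence. With $\tau=(x+u\cos\psi)/\sin\psi$,

$$P=\int_y^\infty\int_\tau^\infty g\Big(\frac{u^2+v^2}2\Big)dv\,du,\qquad-\frac{\partial\tau}{\partial\psi}=\frac{u+x\cos\psi}{\sin^2\psi}=\frac{\partial}{\partial u}\,\frac{u^2+\tau^2}2.$$

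Thus the $\psi$-derivative of the inner integral is $-\partial_uG((u^2+\tau^2)/2)$. Its absolute integral over $u$ is at most $2$, so Fubini's theorem applies and gives $P'=G((y^2+t^2)/2)=w$.

Next, $\mathbf v\,g(|\mathbf v|^2/2)=-\nabla G(|\mathbf v|^2/2)$. By the divergence theorem, the integral of this vector field over the wedge is

$$wS\,(-\cos\psi,\sin\psi)+wT\,(1,0).$$

Taking the inner product with $(-\cos\psi,\sin\psi)$ gives (4). Finally,

$$s'=-\frac t{\sin\psi},\qquad t'=-\frac s{\sin\psi},\qquad z'=-\frac{st}{\sin\psi},\qquad t-s\cos\psi=x\sin\psi.\tag{A1}$$

Hence $(wS)'=wt/\sin\psi$ and $(wT)'=ws/\sin\psi$, and (5) follows. $\square$

The proof for Theorem 1 uses two lemmas. The first concerns only the profile. Define the following functions of $z>0$:

$$\theta=-\frac g{\dot g},\qquad\zeta=\frac Gg,\qquad\chi=\frac\zeta{2z},\qquad\xi=\frac{\dot\zeta}2,\qquad\gamma=\zeta\ddot\zeta.$$

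For fixed $z$ and $\ell>0$, put

$$I(\ell)=\frac1{G(z)}\int_1^\infty G\Big(z+\frac{\zeta(z)(v^2-1)}{2\ell}\Big)dv.$$

This is a finite, nondecreasing function of $\ell$.

**Lemma A1.** *Suppose that Condition (C) holds.*

*(i) The function $\chi$ is nonincreasing, $\chi(z)<1$ for large $z$, and $-1/2<\xi\le\chi$.*

*(ii) For every $c\ge0$, the function $u\mapsto\theta(c+u^2/2)/u$ is convex on $(0,\infty)$.*

*(iii) For every $\ell>0$, $I(\ell)\ge\ell/(2+\ell)$.*

*(iv) If $\sigma\ge\ell\ge\chi$, then*

$$I(\sigma)\big[(1+2\xi)(1+3\ell-4\xi)+3\gamma\big]\ge(1+2\xi)\ell-\gamma.\tag{A2}$$

**Proof.** (i) We have $\beta(r)=\theta(r^2/2)/r$, so $\theta(z)/z$ is nonincreasing. Therefore

$$2\chi(z)=\int_1^\infty\frac{g(vz)}{g(z)}\,dv=\int_1^\infty\exp\Big(-\int_1^v\frac{z\,du}{\theta(uz)}\Big)dv$$

is nonincreasing, which is equivalent to $\xi\le\chi$. Differentiating $\zeta=G/g$ gives $1+2\xi=\zeta/\theta>0$. If $\chi\ge1$ everywhere, then $G(z)\ge G(1)z^{-1/2}$ for $z\ge1$, which contradicts the finite mean.

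(ii) Put $z=c+u^2/2$ and $v=u^{-2}\ge1/(2z)$. The second derivative of the function is $u(\ddot\theta-\dot\theta v+2\theta v^2)$. For fixed $z$, the bracket increases with $v$ on this range, because $4\theta v\ge2\theta/z>\dot\theta$. At $v=1/(2z)$ it equals $\beta''(\sqrt{2z})/\sqrt{2z}\ge0$.

(iii) Since $g$ decreases, $G(z+u)\ge G(z)(1-u/\zeta)$ for $u\ge0$. Bounding a concave integrand below by its chord gives

$$I(\ell)\ge\int_1^{\sqrt{1+2\ell}}\Big(1-\frac{v^2-1}{2\ell}\Big)dv\ge\frac{\sqrt{1+2\ell}-1}2\ge\frac\ell{2+\ell}.$$

(iv) Put $u_0=\sqrt{\zeta/\ell}$, $c=z-u_0^2/2\ge0$ and $\phi(u)=g(c+u^2/2)$. Then

$$\int_{u_0}^\infty u\phi\,du=G(z),\qquad\int_{u_0}^\infty u^2\phi\,du=u_0G(z)(1+I(\ell)).$$

By (ii), $-\phi/\phi'$ lies above its tangent $b_0+b_1u$ at $u_0$, where

$$b_1=\dot\theta-\ell\theta/\zeta,\qquad b_0/u_0=2\ell\theta/\zeta-\dot\theta.$$

Multiply $\phi\ge-(b_0+b_1u)\phi'$ by $u^2$ and integrate by parts over $(u_0,\infty)$. The boundary term at infinity vanishes, since $\phi$ decreases and $u^2\phi$ is integrable. We obtain

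$$(1+I(\ell))(1-3b_1)\ge\theta/\zeta+2b_0/u_0.\tag{A3}$$

Differentiating $1+2\xi=\zeta/\theta$ gives $(1+2\xi)\dot\theta=2\xi-\gamma/(1+2\xi)$. Multiplying (A3) by $(1+2\xi)^2$ and inserting this identity gives (A2) for $\sigma=\ell$.

Write that inequality as $I(\ell)B_1\ge B_2$. Then

$$(1+3I(\ell))B_1\ge B_1+3B_2=(1+2\xi)(1+6\ell-4\xi)>0.$$

So $B_1>0$, and we may replace $I(\ell)$ by $I(\sigma)\ge I(\ell)$. $\square$

From now on, functions of $z$ are evaluated at $z=z(\psi)$ unless another argument is shown. Put $K=w'/w$ and $\mu=s+S$. By (A1) and an integration by parts,

$$K=\frac{st}{\zeta\sin\psi},\qquad\mu'=-KS,\qquad\mu w=\int_s^\infty u^2g\Big(\frac{x^2+u^2}2\Big)du>0.\tag{A4}$$

Define

$$\Omega=4+K^2-2K',\qquad\Gamma=K(s+3S)-4x,\qquad e=\frac\Gamma\Omega,\qquad\Theta=\frac{\mu-Ke}2-e'.$$

**Lemma A2.** *Suppose that Condition (C) holds and that the levels are admissible.*

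*(i) On $(0,\pi)$ we have $K'\le0$, and hence $\Omega\ge4+K^2$. For small $\psi$, $K\psi\ge1$.*

*(ii) There is $\psi_*\in(0,\pi]$ such that $s,t,K,\Gamma>0$ on $(0,\psi_*)$ and $\Gamma\le0$ on $[\psi_*,\pi)$.*

*(iii) On $(0,\psi_*)$ we have $\Theta\ge0$.*

**Proof.** (i) Outside the finitely many zeros of $st$, put

$$p=\frac xs,\qquad q=\frac yt,\qquad\kappa=p+q=\frac{2z\sin\psi}{st},\qquad m=p^2-pq+q^2,\qquad k=\frac1K=\kappa\chi.$$

From (A1), with primes denoting $\psi$-derivatives,

$$\kappa p'=p(1+p^2),\quad\kappa q'=q(1+q^2),\quad\kappa'=1+m,\quad\kappa z'=-2z,\quad\kappa\chi'=2(\chi-\xi).$$

Consequently,

$$j:=k'=(3+m)\chi-2\xi\ge(1+m)\chi>0.\tag{A5}$$

Thus $K'=-jK^2\le0$, and continuity extends $K'\le0$ to all of $(0,\pi)$. As $\psi\downarrow0$, we have $s\sim t\sim(x+y)/\psi$ and $\kappa\sim\psi$. Lemma A1(i) then gives $0<k\le\psi$ for small $\psi$.

(ii) Where $K\le0$, we have $\Gamma\le0$, because $s+3S=\mu+2S>0$ and $x\ge0$. By (i), the set $\{K>0\}$ is an interval starting at $0$. On it $s,t>0$, because $s+t=(x+y)\cot(\psi/2)>0$. Also $\Gamma\to\infty$ as $\psi\downarrow0$. It remains to show that $\Gamma$ decreases on this interval.

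Put $\sigma=\zeta/s^2=\chi(1+p^2)$ and $I=I(\sigma)$. Then $S=sI$ and $s'=-Ks\sigma$. Differentiating $\Gamma=K(3\mu-2s)-4x$ gives

$$k^2\Gamma'/s=2\sigma-j-3I(1+j).$$

Since $m\ge3p^2/4$, (A5) gives $j\ge3\sigma/4$. By Lemma A1(iii), $I(1+j)\ge\sigma/2$. Hence $k^2\Gamma'/s\le-\sigma/4<0$.

(iii) We first bound $kj'$. Direct expansion gives

$$\kappa m'=2m+2p^4+2q^4-p^3q-pq^3=\tfrac23m(3+m)+\tfrac13(p+q)^2(4p^2-7pq+4q^2).$$

The last term is nonnegative. Differentiating (A5) therefore yields

$$kj'=\chi^2\kappa m'+2(3+m)\chi(\chi-\xi)+\gamma\ge\tfrac23(j+2\xi)(j-\xi)+\gamma.\tag{A6}$$

Next we compute $\Theta$. From $\Gamma=K\mu-2\mu'-4x$ and $\Omega'=2(KK'-K'')$,

$$\tfrac12\Omega\Theta=\mu(1-K')+\mu''+xK-(K''-KK')e.$$

Put $A=p\kappa\chi\ge0$ and $U=j+2j^2-kj'$. Then

$$\mu''=K^2s[(1+j)I-\sigma],\quad x=KsA,\quad K''-KK'=UK^3,\quad e=ks\,\frac{1+3I-4A}{1+2j+4k^2}.$$

Substitution gives

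$$\frac{k^2\Omega\Theta}{2s}=k^2(1+I)+(1+2j)I+j-(\sigma-A)-U\,\frac{1+3I-4A}{1+2j+4k^2}.\tag{A7}$$

Let $\ell=\chi\max\{1,1-pq\}$. We have $\sigma-A=\chi(1-pq)$, $p\ge0$, $p+q>0$ and $m\ge\max\{0,-3pq\}$. Hence

$$\sigma-A\le\ell,\qquad\xi\le\chi\le\ell\le\sigma,\qquad3\ell\le j+2\xi.\tag{A8}$$

In particular, $j\ge\ell\ge\xi$.

Since $\Gamma>0$, the last fraction in (A7) is positive, and it is at most $(1+3I)/(1+2j)$. If $U\le0$, then (A7) is nonnegative by (A8). If $U>0$, it suffices to show that

$$\Delta=(1+2j)\big[(1+2j)I+j-\ell\big]-U(1+3I)$$

is nonnegative. Applying first (A6) and then (A8), we find

$$\begin{aligned}\Delta&\ge I\big[(1+2\xi)(1-2\xi+j)+3\gamma\big]-\ell(1+2j)+\tfrac23(j+2\xi)(j-\xi)+\gamma\\&\ge I\big[(1+2\xi)(1+3\ell-4\xi)+3\gamma\big]-(1+2\xi)\ell+\gamma.\end{aligned}$$

The last line is nonnegative by (A2). $\square$

**Proof for Theorem 1.** We proceed in five steps.

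**Step 1. A differential system.** Put $\eta=w/P$ and $D=\mu-2h'-K(h-x)$. Inserting $N=hP$ into (5) gives

$$h+h''=\eta D.\tag{A9}$$

Define

$$H=PD,\qquad V=P(h-x-e),\qquad L=(2\eta-K)\sin\psi-2\cos\psi.$$

Differentiate these functions, using (A9), $\mu'=-KS$, $\eta'=\eta(K-\eta)$ and $2h'=\mu-K(h-x)-D$. On $(0,\pi)$ we obtain

$$\begin{aligned}H'&=(K/2-\eta)H+\tfrac12\Omega V,\\V'&=(\eta-K/2)V-\tfrac12H+P\Theta,\\L'&=(K/2-\eta)L+\tfrac12\Omega\sin\psi.\end{aligned}\tag{A10}$$

Hence $J=LV-H\sin\psi$ satisfies

$$J'=PL\Theta,\qquad\Big(\frac HL\Big)'=\frac{\Omega J}{2L^2}\quad\text{wherever }L\ne0.\tag{A11}$$

**Step 2. Positivity of $L$ and behavior at zero.** Let $\psi<\psi_*$. Since $K$ is nonincreasing, $w(u)\le w(\psi)\exp\{-K(\psi)(\psi-u)\}$ for $u\le\psi$. Integration gives

$$\eta\ge K,\qquad2\eta-K\ge K\coth(K\psi/2)>2/\psi>2\cot\psi.\tag{A12}$$

So $L>0$ on $(0,\psi_*)$. Since $K\psi\ge1$ near zero and $u\coth(u/2)$ increases,

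$$\liminf_{\psi\downarrow0}L\ge\coth(1/2)-2>0.$$

Choose $\chi_0<1$ with $\chi\le\chi_0$ for all large $z$. For such $z$ and $v\ge1$, we have $G(v^2z)\le v^{-1/\chi_0}G(z)$. Therefore, as $\psi\downarrow0$,

$$S,\,T\le\frac{\sqrt{2z}}{1-\chi_0}=O(1/\psi).$$

By (5), $N'=O(w)$. Hence $h=O(1)$ and $Ph'=N'-hw=O(w)$. Also $P\le\psi w$, $KP\le w$ and $0<e\le(s+3S)/K=O(1)$. It follows that $H$, $LP$ and $J$ are all $O(w)$. Since $w\to0$,

$$J(0+)=0,\qquad(H/L)(0+)=0.$$

**Step 3. The inequality $h+h''\ge0$.** On $(0,\psi_*)$, Lemma A2(iii) and the first identity in (A11) give $J\ge0$. The second identity then gives $H\ge0$.

If $\psi_*<\pi$, then $H(\psi_*)\ge0$ by continuity. On $[\psi_*,\pi)$ we have $e\le0$ and $h\ge x$, so $V\ge0$. By (A10), $H'\ge(K/2-\eta)H$ there, and $H$ stays nonnegative. Now (A9) gives $h+h''\ge0$ on $(0,\pi)$.

**Step 4. The inequality $h\sin\psi+h'\cos\psi\ge0$.** This function has derivative $(h+h'')\cos\psi$. It is thus nondecreasing on $(0,\pi/2)$ and nonincreasing on $(\pi/2,\pi)$. It suffices to show that its limits at both endpoints are nonnegative. Note that $h\ge x\ge0$.

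Put $B=T\sin\psi$ and $F=N-xP\ge0$. By (5), $F'=Bw$ and

$$h'=\frac w{P^2}(BP-F),\qquad(BP-F)'=B'P.$$

As $\psi\uparrow\pi$, the product $wT$ is bounded, so $h'\le wT\sin\psi/P\to0$. This settles the endpoint $\pi$.

Near zero we have $t>0$, and

$$\frac Tt=\int_1^\infty\exp\Big(-\int_1^v\frac{t^2u^2}{y^2+t^2u^2}\cdot\frac1{\chi((y^2+t^2u^2)/2)}\,\frac{du}u\Big)dv.$$

By Lemma A1(i), this is nonincreasing in $t$, and hence nondecreasing in $\psi$. Since $B=(T/t)(x+y\cos\psi)$, there is a constant $C>0$ with $B'\ge-C\psi$ near zero.

By (A12), $\eta'=\eta(K-\eta)\le0$ there, so $\int_0^\psi P=\int_0^\psi w/\eta\le P/\eta$. As $BP-F$ vanishes at zero,

$$h'\ge-C\psi\,\frac w{P^2}\int_0^\psi P\ge-C\psi.$$

This settles the endpoint $0$.

**Step 5. Coherence.** For $v>0$, let $\Phi(u,v)=\rho(uZ_1+vZ_2)$. If $(u,v)=r(-\cos\psi,\sin\psi)$, then $\Phi=rh(\psi)\ge0$. The Hessian of $\Phi$ has eigenvalues $0$ and $(h+h'')/r$, and $\partial_v\Phi=h\sin\psi+h'\cos\psi$. By Steps 3 and 4, $\Phi$ is convex and nondecreasing in $v$. Setting $\Phi(u,0)=\lim_{v\downarrow0}\Phi(u,v)$ preserves these properties and positive homogeneity. Hence

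$$c+\mathbf u^\top\mathbf Z\ \longmapsto\ c+\Phi\Big(u_1,\sqrt{u_2^2+\dots+u_n^2}\Big)\tag{A13}$$

is subadditive, positively homogeneous and translation invariant. It is also monotone, because the only nonnegative elements of $\mathcal E$ are constants.

By spherical symmetry, (A13) equals $\rho$ when $(u_2,\dots,u_n)\ne0$. For $\mathbf u=u_1\mathbf e_1$ with $u_1>0$, the equality follows by dominated convergence, and for $\mathbf u=0$ it is trivial. For $\mathbf u=u_1\mathbf e_1$ with $u_1<0$, the conditioning event is empty. $\square$

**Proof for Theorem 2.** Here $x=0$, and $y>0$ is arbitrary. For $v>0$, substituting $Z_1=yu$ and $Z_2=r$ gives

$$\frac{\rho(-Z_1+yvZ_2)}y=\frac{\iint_{1\le u\le vr}(vr-u)f\big(\sqrt{y^2u^2+r^2}\big)\,du\,dr}{\iint_{1\le u\le vr}f\big(\sqrt{y^2u^2+r^2}\big)\,du\,dr}.$$

The left side is convex in $v$. As $y\downarrow0$, the right side tends to $vM(1/v)/2$, by monotone convergence in both integrals. So $vM(1/v)$ is convex. The transformation $\varphi\mapsto r\varphi(1/r)$ preserves convexity on $(0,\infty)$, and therefore $M$ is convex. $\square$

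**Proof for Corollary 1.** We have $\beta(r)=r^{1-\tau}/\tau$, so Condition (C) holds for $\tau\ge1$.

For $\tau<1$, we have $\beta'\to0$ at infinity, and thus $(\beta^if)'\sim-\beta^{i-1}f$ for $i=1,2,3$. By l'Hôpital's rule, the $i$-fold tail integral of $f$ is asymptotic to $\beta^if$. Hence $M\sim2\beta$, so $M(r)\to\infty$ while $M(r)=o(r)$. Such a function is not convex, and Theorem 2 applies. $\square$

**Proof for Theorem 3.** We use the following standard facts (Olver et al. 2010, Chapter 10):

- $(r^\nu\mathsf K_\nu)'=-r^\nu\mathsf K_{\nu-1}$ and $\mathsf K_{\nu+1}-\mathsf K_{\nu-1}=2\nu\mathsf K_\nu/r$;
- $\mathsf K_\nu(r)$ is strictly increasing in $|\nu|$;
- $\mathsf K_\nu(r)=\sqrt{\pi/(2r)}\,\exp(-r)\{1+(4\nu^2-1)/(8r)+O(r^{-2})\}$ as $r\to\infty$.

**Step 1. Condition (C) holds for $\lambda\ge3/2$.** First let $\omega=0$. Then $\beta=\mathsf K_{\lambda-1}/\mathsf K_{\lambda-2}$, which is identically $1$ when $\lambda=3/2$. Suppose that $c=2\lambda-3>0$. Then $\beta>1$, $\beta(\infty)=1$ and

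$$\beta'=\beta^2-1-c\beta/r.\tag{A14}$$

At a zero of $\beta'$, this gives $\beta''=c\beta/r^2>0$. If $\beta'\ge0$ at some point, then $\beta$ would increase from there on, which is impossible. So $\beta'<0$, and $\beta/r$ decreases.

Multiply (A14) by $r$ and differentiate twice. At a zero of $\beta''$ we find

$$r\beta'''=2\beta'\{\beta+(r\beta)'\}.$$

The function $g(z)=\mathbb E[W^{-1}\exp(-z/W)]$ is log-convex, so $r\beta(r)=\theta(r^2/2)$ is nondecreasing. Thus $\beta'''<0$ at every zero of $\beta''$. If $\beta''\le0$ at some point, then $\beta$ would be concave and strictly decreasing from there on, which contradicts $\beta>1$. Hence $\beta$ is convex.

For $\omega>0$, we have $\beta(r)=\theta_0((\omega^2+r^2)/2)/r$, where $\theta_0$ belongs to the case $\omega=0$. This is convex by Lemma A1(ii). Moreover,

$$\frac{\beta(r)}r=\frac{\theta_0(R^2/2)}{R^2}\Big(1+\frac{\omega^2}{r^2}\Big)$$

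is nonincreasing. Theorem 1 now gives coherence.

**Step 2. Failure under (7).** By (6), there are constants $C>0$ and $C_1$ such that

$$G\Big(\frac{y^2+u^2}2\Big)=Cu^{\lambda-1/2}\exp(-u)\{1+C_1/u+O(u^{-2})\},\qquad u\to\infty.$$

Integration gives $T=1+(\lambda-1/2)/t+O(t^{-2})$. With $k_0=\psi^2/(x+y)$, it follows that

$$T\sin\psi=b(\psi)+O(\psi^3),\qquad b=\psi+(\lambda-\tfrac12)k_0,\qquad\psi\downarrow0.$$

Also $\zeta\sim\sqrt{2z}$, so $k_0K\to1$ by (A4). Thus $(k_0w)'\sim w$, which gives $P\sim k_0w$. In turn, $(k_0P)'\sim P$, which gives $\int_0^\psi P\sim k_0P$. By (5) and an integration by parts,

$$h=x+b-\frac1P\int_0^\psi b'P+O(\psi^3)=x+\psi+\frac{\lambda-3/2}{x+y}\psi^2+o(\psi^2).$$

Therefore, as $v\downarrow0$,

$$\rho(-Z_1+vZ_2)=\sqrt{1+v^2}\,h(\arctan v)=x+v+\Big(\frac x2+\frac{\lambda-3/2}{x+y}\Big)v^2+o(v^2).\tag{A15}$$

Under (7), the quadratic coefficient is negative. For small $v>0$, the losses $-Z_1+vZ_2$ and $-Z_1+3vZ_2$ then violate subadditivity. If $\lambda<3/2$, (7) holds for $\alpha=1/2$ and every $\delta>1/2$. $\square$

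**Proof for Theorem 4.** (i) Take $\delta=\alpha_1$, so that $y=Q_{\alpha_1}(Z_1)>x\ge0$. Let $y_1=Q_{\delta_1}(Z_1)\in(y,\infty]$. For $0<\varepsilon<\pi/3$, let $X=Z_1\cos\varepsilon+Z_2\sin\varepsilon$, and use the coordinates

$$u=(y-X)/\varepsilon,\qquad v=Z_1\sin\varepsilon-Z_2\cos\varepsilon.$$

The conditioning event in (1) has positive probability and becomes

$$0\le u\le(y-x)/\varepsilon,\qquad y\le(y-\varepsilon u)\cos\varepsilon+v\sin\varepsilon\le y_1.$$

It is contained in $\{0\le u\le2v\}$, and its indicator tends almost everywhere to that of $\{0<u<v\}$ as $\varepsilon\downarrow0$. The density of $(u,v)$ is proportional to $f\big(\sqrt{(y-\varepsilon u)^2+v^2}\big)$, which is at most $f(v)$ on this event. By dominated convergence, the conditional mean of $u$ tends to

$$c=\frac{\int_0^\infty v^2f\big(\sqrt{y^2+v^2}\big)\,dv}{2\int_0^\infty vf\big(\sqrt{y^2+v^2}\big)\,dv}\in(0,\infty).$$

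By positive homogeneity and the symmetry $Z_2\mapsto-Z_2$,

$$\mathrm{DTVaR}^{(\delta,d)}_{(\alpha,a)}(Z_1+\varepsilon Z_2\,|\,Y)=y-c|\varepsilon|+o(\varepsilon),\qquad0\ne\varepsilon\to0.$$

Take $X_1=Z_1+3\varepsilon Z_2$ and $X_2=Z_1-\varepsilon Z_2$ with $\varepsilon>0$. Their DTVaRs add up to $2y-4c\varepsilon+o(\varepsilon)$, whereas the DTVaR of $X_1+X_2$ is $2y-2c\varepsilon+o(\varepsilon)$. Fix $\varepsilon$ so small that the violation is strict. All three values are continuous in $\delta$, so the violation persists for $\delta$ near $\alpha_1$.

(ii) Here $x<0$ and $x+y>2/|x|$, so Lemma 1 applies. As $\psi\downarrow0$, the normal Mills ratio gives $T\sim1/t$, and thus $T\sin\psi\sim\psi^2/(x+y)$. Since $\psi w'/w=\psi st/\sin\psi\to\infty$, we have $P=o(\psi w)$ and $(\psi^2P)'\sim\psi^2w$. By (5),

$$h=x+\frac{\psi^2}{x+y}+o(\psi^2),\qquad\rho(-Z_1+vZ_2)=x+\Big(\frac x2+\frac1{x+y}\Big)v^2+o(v^2).$$

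The quadratic coefficient is negative, and we conclude as after (A15). $\square$

**Proof for Corollary 2.** By (A13), $\mathbf z^*$ is the gradient at $\mathbf u$ of the convex, positively homogeneous function $\mathbf v\mapsto\rho(\mathbf v^\top\mathbf Z)$. Hence $\mathbf v^\top\mathbf z^*\le\rho(\mathbf v^\top\mathbf Z)$ for every $\mathbf v$, with equality at $\mathbf v=\mathbf u$. Take $\mathbf v=\sum_{i\in\mathcal B}\mathbf u_i$ and add the constants $c_i$. $\square$

## References

Artzner, Philippe, Freddy Delbaen, Jean-Marc Eber, and David Heath. 1999. Coherent measures of risk. *Mathematical Finance* 9: 203–28.

Brahim, Brahim, Benatia Fatah, and Yahia Djabrane. 2018. Copula conditional tail expectation for multivariate financial risks. *Arab Journal of Mathematical Sciences* 24: 82–100.

Brahimi, Brahim. 2012. Involving copula functions in conditional tail expectation. *arXiv* arXiv:1205.4345.

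Embrechts, Paul, Alexander J. McNeil, and Daniel Straumann. 2002. Correlation and dependence in risk management: Properties and pitfalls. In *Risk Management: Value at Risk and Beyond*. Cambridge: Cambridge University Press, pp. 176–223.

Jadhav, Deepak, Thekke Variyam Ramanathan, and Uttara Naik-Nimbalkar. 2013. Modified expected shortfall: A new robust coherent risk measure. *Journal of Risk* 16: 69–83.

Ji, Liuyan, Ken Seng Tan, and Fan Yang. 2021. Tail dependence and heavy tailedness in extreme risks. *Insurance: Mathematics and Economics* 99: 282–93.

Josaphat, Bony Parulian, and Khreshna Syuhada. 2021. Dependent conditional value-at-risk for aggregate risk models. *Heliyon* 7: e07492.

Kalkbrener, Michael. 2005. An axiomatic approach to capital allocation. *Mathematical Finance* 15: 425–37.

Landsman, Zinoviy, and Emiliano A. Valdez. 2003. Tail conditional expectations for elliptical distributions. *North American Actuarial Journal* 7: 55–71.

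Landsman, Zinoviy, Udi Makov, and Tomer Shushi. 2016. Multivariate tail conditional expectation for elliptical distributions. *Insurance: Mathematics and Economics* 70: 216–23.

McNeil, Alexander J., Rüdiger Frey, and Paul Embrechts. 2015. *Quantitative Risk Management: Concepts, Techniques and Tools*, rev. ed. Princeton: Princeton University Press.

Olver, Frank W. J., Daniel W. Lozier, Ronald F. Boisvert, and Charles W. Clark, eds. 2010. *NIST Handbook of Mathematical Functions*. Cambridge: Cambridge University Press.

Plackett, R. L. 1954. A reduction formula for normal multivariate integrals. *Biometrika* 41: 351–60.

Pu, Tong, Yifei Zhang, and Yiying Zhang. 2024. On joint marginal expected shortfall and associated contribution risk measures. *arXiv* arXiv:2405.07549.

Pukelsheim, Friedrich. 1994. The three sigma rule. *The American Statistician* 48: 88–91.

Rosenbaum, S. 1961. Moments of a truncated bivariate normal distribution. *Journal of the Royal Statistical Society, Series B* 23: 405–8.

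Sampford, M. R. 1953. Some inequalities on Mill's ratio and related functions. *Annals of Mathematical Statistics* 24: 130–32.

Syuhada, Khreshna, Oki Neswan, and Bony Parulian Josaphat. 2022. Estimating copula-based extension of tail value-at-risk and its application in insurance claim. *Risks* 10: 113.
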